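# THE NUMBER OF KACZMARZ EXTENDED ITERATIONS NEEDED IN HAN'S ALGORITHM FOR INCONSISTENT TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Han's algorithm finds a least squares solution of inconsistent linear inequalities by solving one linear least squares problem per step. Carp, Popa and Serban showed that a fixed number $J$ of iterations of a projection method can replace this exact solve, provided $J$ is large enough. We determine how large, up to a constant factor, for the unrelaxed cyclic Kaczmarz Extended method applied to the demand, supply and sign constraints of a transportation problem, swept in this order. With at most $n$ sources and $n$ destinations, $O(n^3\ln n)$ iterations per step always suffice. Conversely, let $n$ be large and $J\le(2/\pi^2)n^3\ln n$. Then there is an inconsistent problem of at most this size on which the algorithm, from an open set of positive starting plans, converges to a point that is not a least squares solution. Both bounds hold for every fixed numbering of the unknowns.*

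**Key words:** *inconsistent linear inequalities, Han's algorithm, Kaczmarz Extended, transportation problem, inner iterations, lower bounds*

## 1. Introduction

In a transportation problem, sources $S_i$ hold supplies $s_i$, destinations $D_j$ have demands $d_j$, and a plan $x=(x_{ij})$ specifies the shipments. We say that the problem has **size at most $n$** if it has at most $n$ sources and at most $n$ destinations. Its constraints form three blocks:

$$
\begin{aligned}
&\text{demand rows:}&& -\textstyle\sum_i x_{ij}\le -d_j,\\
&\text{supply rows:}&& \textstyle\sum_j x_{ij}\le s_i,\quad -\sum_j x_{ij}\le -s_i,\\
&\text{sign rows:}&& -x_{ij}\le 0.
\end{aligned}\tag{1.1}
$$

We write (1.1) as $Ax\le b$. If $\sum s_i<\sum d_j$, the system is inconsistent. A **least squares solution** is a minimizer of

$$f(x)=\tfrac12\|(Ax-b)_+\|^2. \tag{1.2}$$

The function $f$ is convex and continuously differentiable. Its level sets are bounded, because $Ah\le0$ forces $h=0$.

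The algorithm of Han (1980) selects the active rows $I(x)=\{i:\langle A_i,x\rangle\ge b_i\}$ and forms

$$B=A_{I(x)},\qquad c=b_{I(x)}-Bx. \tag{1.3}$$

It then minimizes $f$ along the direction $B^+c$, where $B^+$ is the Moore-Penrose pseudoinverse. Carp et al. (2015) approximate this direction by the Kaczmarz Extended algorithm of Popa (1998), which we use without relaxation.

**Algorithm KE.** *Let $y^0=c$ and $h^0=0$. For $l=1,\dots,J$ do:*

*Step 1 (column sweep). Obtain $y^l$ from $y^{l-1}$ by projecting successively onto the hyperplanes orthogonal to the columns of $B$.*

*Step 2 (row sweep). Obtain $h^l$ from $h^{l-1}$ by projecting successively onto the hyperplanes $\langle B_i,h\rangle=(c-y^l)_i$.*

**Algorithm HKE.** *Choose $x^0$ and $J\ge1$. For $k=0,1,\dots$ do:*

*Step 1. Form (1.3) at $x^k$ and compute $h^J$ by KE.*

*Step 2. Let $\lambda$ be the smallest minimizer of $f(x^k+\lambda h^J)$ over $\mathbb R$, with $\lambda=0$ if $h^J=0$.*

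*Step 3. Set $x^{k+1}=x^k+\lambda h^J$.*

We work in exact arithmetic. A row sweep visits the three blocks in the order (1.1). A column sweep follows an arbitrary numbering of the unknowns, fixed independently of the supplies and demands.

The starting point of this paper is the following result, which Carp et al. (2016) obtain for a general class of projection methods containing KE.

**Theorem 1** (Carp et al., 2015, 2016). *Given $Ax\le b$, there is an integer $J$ for which HKE satisfies $\nabla f(x^k)\to0$ and $(Ax^k-b)_+$ tends to the residual of a least squares solution.*

No value of $J$ in terms of the problem size is given there. Since the line search is exact, one might hope that a small $J$ only slows the algorithm down. We show that it can lead to a wrong limit, and we find the order of the number of iterations that prevents this.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $n\ge2$ and $J\ge Cn^3\ln n$, then for every system (1.1) of size at most $n$ and every $x^0$, HKE satisfies $\nabla f(x^k)\to0$ and $f(x^k)\to\min f$.*

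**Theorem 3.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and*

$$1\le J\le \frac{2}{\pi^2}\,n^3\ln n .$$

*Then there are an inconsistent system (1.1) of size at most $n$, with positive integer supplies and demands, and a nonempty open set of strictly positive starting plans, from each of which HKE converges to a point that is not a least squares solution.*

To our knowledge, no lower bound on $J$ was previously available. Worst-case rates of cyclic sweeps on general matrices are studied by Oswald (1994), Sun and Ye (2021), and Yu and Diakonikolas (2026). Slow inner convergence does not by itself imply Theorem 3, since an inaccurate direction may still be a descent direction. For the upper bound, the usual one-sweep estimate in terms of singular values gives $n^5$ in place of $n^3$ (Remark 1).

While the active set is constant, HKE is a one-step minimal residual iteration for a nonsymmetric matrix. Such iterations are known to stagnate on suitable matrices (Embree, 2003; Zavorin et al., 2003). The task in Theorem 3 is to show that KE produces stagnation on transportation data for this whole range of $J$, at an attracting point that can be reached from a positive plan.

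Section 2 proves Theorem 2, section 3 proves Theorem 3, and section 4 gives an example that can be checked by hand.

## 2. A sufficient number of inner iterations

Changing the sign of a row of $B$ and of the corresponding entry of $c$ does not change $h^l$. We therefore take $B$ to have entries $0$ and $1$. The entries of $c$ are then $d_j-\sum_i x_{ij}$, $s_i-\sum_jx_{ij}$ and $-x_{ij}$, and $\nabla f(x)=-B^Tc$.

Every source has at least one active supply row. Hence each column of $B$ contains between one and four ones, and each row contains at most $n$. It follows that $\|B\|^2\le4n$, and likewise $\|A\|^2\le 4n$.

We regard the unknowns as the edges of the complete bipartite graph on the sources and destinations. Let $Z$ be the set of edges whose sign row is active, and let $E$ be its complement. A subscript $Z$ or $E$ denotes restriction. The symbols $R(\cdot)$ and $N(\cdot)$ denote range and null space, and $P$ denotes an orthogonal projection.

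Let $\Phi$ be the matrix of a column sweep, and let $L$ be the lower triangular part of $B^TB$, diagonal included. If the sweep started at $y$ subtracts $\delta_e$ times column $e$, then

$$y-\Phi y=B\delta,\qquad L\delta=B^Ty,\qquad \|\delta\|^2\le\|y\|^2-\|\Phi y\|^2. \tag{2.1}$$

Since $B$ is nonnegative, $\|L\|\le\|B^TB\|\le4n$. The contraction $\Phi$ preserves $R(B)$ and is the identity on $N(B^T)$.

Within a block, any two rows of $B$ are orthogonal or equal. A row sweep for a consistent system therefore multiplies the error by $Q=P_3P_2P_1$, where $P_i$ projects onto the null space of block $i$. The contraction $Q$ preserves $R(B^T)$.

For a vector $g$ indexed by the edges, let $\omega(g)$ be the maximum of $\sum_{e\in\mathcal P}|g_e|$ over all shortest paths $\mathcal P$ in the graph with edge set $E$. Paths of length zero are allowed. Lemma 1 and the relations (2.1) also hold for complex vectors.

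**Lemma 1.** *Every $g\in R(B^T)$ can be written as $g^{(1)}+g^{(2)}+g^{(3)}$, with $g^{(i)}$ in the row space of block $i$ of $B$ and*

$$\textstyle\sum_i\|g^{(i)}\|\le\|g\|+4n\,\omega(g)\le7n^{3/2}\|g\|. \tag{2.2}$$

*Moreover, $\|B^+\|\le7n^{3/2}$ and*

$$\|y\|\le\|B^Ty\|+4n\,\omega(B^Ty),\qquad y\in R(B). \tag{2.3}$$

**Proof.** There are numbers $p_u$, indexed by the vertices, such that $g_{uv}=p_u+p_v$ on $E$ and $p_v=0$ at every destination whose demand row is inactive. In a component of the graph containing no such destination, we may add a constant at the sources and subtract it at the destinations. So we may assume that $p$ vanishes somewhere in every component. Following a shortest path from that vertex gives $|p_u|\le\omega(g)$.

Put $g^{(1)}_{ij}=p_{D_j}$ and $g^{(2)}_{ij}=p_{S_i}$. Both vectors have norm at most $n\omega(g)$, and $g^{(3)}=g-g^{(1)}-g^{(2)}$ is supported on $Z$. Together with $\omega(g)\le\sqrt{2n}\|g\|$, this proves (2.2).

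Distinct rows in a block are orthogonal and have norm at least one. Hence $g^{(i)}=B^Ty^{(i)}$ with $\|y^{(i)}\|\le\|g^{(i)}\|$. A vector $y\in R(B)$ has minimal norm among the vectors with the same image under $B^T$, which gives the remaining assertions. ∎

**Lemma 2.** *For $g\in R(B^T)$ we have $\|Qg\|^2\le\big(1-\frac1{147n^3}\big)\|g\|^2$.*

**Proof.** We use a standard argument for products of projections (see Badea and Seifert, 2016). Let $g_0=g$ and $g_i=P_ig_{i-1}$, and put

$$\Delta=\|g\|^2-\|Qg\|^2=\textstyle\sum_i\|g_i-g_{i-1}\|^2.$$

Then $\|g-g_i\|\le\sqrt{3\Delta}$ and $g_i\perp g^{(i)}$. By (2.2),

$$\|g\|^2=\textstyle\sum_i\langle g^{(i)},g-g_i\rangle\le7n^{3/2}\|g\|\sqrt{3\Delta},$$

and the claim follows. ∎

The column sweep is a product of up to $n^2$ projections in arbitrary order. We estimate its powers through its resolvent.

**Lemma 3.** *For $y\in R(B)$ and $l\ge2$ we have $\|\Phi^ly\|\le10^4\pi n^3\,l^{-1}\|y\|$.*

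**Proof.** We first show that, for complex $y\in R(B)$ and $|z|=1$,

$$\|y\|\le10^4n^3\|zy-\Phi y\|. \tag{2.4}$$

Let $\|y\|=1$ and $\eta=\|zy-\Phi y\|$. By (2.1), $\|\delta\|^2\le2\eta$. Taking the scalar product of $B\delta=(1-z)y+(zy-\Phi y)$ with $y$ gives

$$|1-z|\le|\langle\delta,L\delta\rangle|+\eta\le(8n+1)\eta.$$

The sign rows of $B\delta$ form the vector $\delta_Z$. Therefore

$$\|\delta_Z\|_1\le n\|B\delta\|\le n(|1-z|+\eta)\le10n^2\eta. \tag{2.5}$$

Let $g=B^Ty=L\delta$. For every edge $uv$,

$$|g_{uv}|\le2\sum_{e\ni u}|\delta_e|+2\sum_{e\ni v}|\delta_e|.$$

In a bipartite graph, each vertex has at most two neighbours on a given shortest path. Thus at most $4n$ edges of $E$ meet that path. Summing along the path, and using (2.5) on $Z$ and the Cauchy-Schwarz inequality on $E$, we get

$$\omega(g)\le8\big(10n^2\eta+\sqrt{4n}\sqrt{2\eta}\big).$$

Since $\|g\|\le4n\sqrt{2\eta}$, inequality (2.3) yields

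$$1\le320n^3\eta+68\sqrt{2n^3\eta}.$$

This is false if $n^3\eta\le10^{-4}$, which proves (2.4).

We pass to powers by a discrete version of the cutoff argument of Helffer and Sjöstrand (2010) and Wei (2021). Let $\chi_k=\sin(\pi k/l)$ and $U(z)=\sum_{k=0}^l\chi_kz^{-k}\Phi^ky$. Then

$$(zI-\Phi)U(z)=\sum_{k=0}^{l-1}(\chi_{k+1}-\chi_k)z^{-k}\Phi^{k+1}y.$$

Apply (2.4) to $U(z)$, square, and integrate over the unit circle. Parseval's identity and the monotonicity of $\|\Phi^ky\|$ give

$$\|\Phi^ly\|^2\sum\chi_k^2\le(10^4n^3)^2\|y\|^2\sum(\chi_{k+1}-\chi_k)^2.$$

The last sum equals $4\sin^2\frac{\pi}{2l}\sum\chi_k^2$, which is at most $(\pi/l)^2\sum\chi_k^2$. ∎

**Proof of Theorem 2.** Put $T=10^5n^3$. By Lemmas 2 and 3, $Q^T$ and $\Phi^T$, understood in this sentence as $T$-th powers, have norm at most $\exp(-1)$ on $R(B^T)$ and $R(B)$ respectively. Hence their $l$-th powers have norm at most $\exp(1-l/T)$ on these spaces.

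Let $c_B=P_{R(B)}c$ and $h^*=B^+c$. Since $c-y^l=c_B-\Phi^lc_B$, we have

$$h^l-h^*=Q(h^{l-1}-h^*)-(I-Q)B^+\Phi^lc_B.$$

Consequently, if $C$ is large enough,

$$\|h^J-h^*\|\le130\,n^{3/2}J\exp(-J/T)\|c_B\|\le\frac{\|c_B\|}{8\sqrt n}.$$

It follows that $\|h^J\|\le8n^{3/2}\|c_B\|$ and

$$-\langle\nabla f(x^k),h^J\rangle=\langle c_B,Bh^J\rangle\ge\tfrac34\|c_B\|^2.$$

The gradient of $f$ is $4n$-Lipschitz, and $\|\nabla f(x^k)\|^2\le4n\|c_B\|^2$. The exact line search therefore gives

$$f(x^k)-f(x^{k+1})\ge\frac{\|c_B\|^2}{10^3n^4}\ge\frac{\|\nabla f(x^k)\|^2}{4\cdot10^3n^5}.$$

Thus $\nabla f(x^k)\to0$. The iterates are bounded and $f$ is convex, so $f(x^k)\to\min f$. ∎

**Remark 1.** *The usual estimate $\|y\|\le\|B^+\|\|L\|\|\delta\|$ gives only $\|\Phi y\|\le(1-\Omega(n^{-5}))\|y\|$ on $R(B)$. Lemma 3 improves on it because (2.5) is linear in $\eta$ and only $O(n)$ edges of $E$ meet a shortest path. The proof of Theorem 2 works for any order of the three row blocks.*

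## 3. Convergence to a wrong point with fewer inner iterations

Call $x$ **regular** if no row of $Ax\le b$ holds with equality. For fixed $B$ the direction $h^J$ is linear in $c$, so we can define

$$Mc=Bh^J,\qquad q(c)=\langle Mc,c\rangle.$$

Both $M$ and $M^T$ vanish on $N(B^T)$. For a regular point $x$ with $Mc\ne0$, put

$$\lambda=\frac{q(c)}{\|Mc\|^2},\qquad x^+=x+\lambda h^J,\qquad c^+=c-\lambda Mc. \tag{3.1}$$

Suppose that $x^+$ is regular and $I(x^+)=I(x)$. Then $\lambda$ is a strict local minimizer in the line search, so by convexity $x^+$ is the next iterate. Since $c^+\perp Mc$, we have $q(c^+)=-\lambda\langle Mc,M^Tc^+\rangle$, and hence

$$|q(c^+)|\le\frac{\|M^Tc^+\|}{\|Mc\|}\,|q(c)|. \tag{3.2}$$

A **trap** is a regular point at which

$$q(c)=0,\qquad\|M^Tc\|<\|Mc\|. \tag{3.3}$$

A step of HKE is **regular** if its two endpoints are regular and its direction satisfies $A_{I(x^{k+1})}h^J\ne0$.

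**Lemma 4.** *Suppose that HKE, started at $x^0$, takes only regular steps and converges to a trap $\bar x$. Then for all $(x,b')$ sufficiently close to $(x^0,b)$, HKE for $Ax\le b'$ started at $x$ converges to a point that is not a least squares solution.*

**Proof.** At the trap, (3.1) gives $\lambda=0$. By continuity, there is a compact neighbourhood of $(\bar x,b)$ on which (3.1) describes the next iterate and the factor in (3.2) is at most some $\rho<1$. There we also have $\|x^+-x\|\le\text{const}\cdot|q(c)|$.

An orbit starting sufficiently close to $(\bar x,b)$ therefore stays in this neighbourhood and converges. At its limit $Mc\ne0$, so $\nabla f=-B^Tc\ne0$.

Finally, a regular step depends continuously on $(x,b)$. Its direction is locally linear in $(x,b)$, and its length locally minimizes a quadratic with positive leading coefficient. Applying this to finitely many steps completes the proof. ∎

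We now construct traps. The idea is that a row sweep ends with the sign rows, and so leaves all of its residual in the demand and supply rows. When $E$ is a long path, this magnifies a slowly decaying component by a factor of order $\sqrt n$.

Until the end of Lemma 6, let $n\to\infty$ and

$$\pi^{-2}n^3\ln n\le J\le2\pi^{-2}n^3\ln n. \tag{3.4}$$

All estimates are uniform in $J$ and in the numbering of the unknowns. For vectors, $O(\cdot)$ refers to the Euclidean norm.

Take $n$ sources and $n$ destinations. Let $E$ consist of the edges $e_k=u_ku_{k+1}$ of a path $u_1,\dots,u_{2n}$ through all vertices, and let $Z$ be its complement. Let $P_E$ set the entries in $Z$ to zero. With $\Gamma$ the unsigned $2n\times n^2$ vertex-edge incidence matrix, our active matrix will be

$$Bx=(\Gamma x,\;x_Z).$$

Let $\kappa$ equal $1$ at the destinations and $-1$ at the sources. Since the path is connected, $N(B^T)$ is spanned by $(\kappa,0)$. The projections $P_1$ and $P_2$ subtract column means and row means. They commute, and so

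$$Q=P_EP_{N(\Gamma)}. \tag{3.5}$$

Both $\Gamma\Gamma^T$ and $\Gamma P_E\Gamma^T$ have null space spanned by $\kappa$. The positive eigenvalues of the first are $n$ and $2n$. The second becomes the Laplacian of the path when the signs at the sources are changed, so its least positive eigenvalue is $4\sin^2\frac{\pi}{4n}$.

Let the unit vector $\phi\perp\kappa$ minimize $\|P_E\Gamma^T\phi\|^2/\|\Gamma^T\phi\|^2$, and let $\mu$ be the minimum. Then

$$\Gamma P_E\Gamma^T\phi=\mu\Gamma\Gamma^T\phi,\qquad\frac1{2n^3}\le\mu\le\frac{\pi^2}{4n^3}. \tag{3.6}$$

Define

$$a=\Gamma^T\phi,\qquad g=P_Ea-\mu a,\qquad\psi=((1-\mu)\phi,\,-a_Z).$$

We have $n\le\|a\|^2\le2n$ and $\|a_E\|^2=\mu\|a\|^2$. Direct substitution gives

$$\Gamma g=0,\quad B^T\psi=g,\quad Bg=(0,-\mu a_Z),\quad\|g\|=O(n^{-1}),\quad\|g_Z\|_1=O(n^{-3/2}). \tag{3.7}$$

We also need some estimates on $\phi$. Along the path, $\phi_{u_k}+\phi_{u_{k+1}}=a_{e_k}$, and $\|a_E\|_1=O(n^{-1/2})$. Thus any two of the numbers $|\phi_u|$ differ by $O(n^{-1/2})$. Using also the perfect matching contained in $E$ and the relation $\phi\perp\kappa$, we obtain

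$$\|\phi\|_\infty=O(n^{-1/2}),\qquad\sum_i\phi_{S_i}^2=\tfrac12+o(1),\qquad\sum_i\phi_{S_i}=\sum_j\phi_{D_j}=O(n^{-1/2}). \tag{3.8}$$

Let $\delta^l$ be the coefficient vector of the $l$-th column sweep, and put $\varepsilon^l=\delta^1+\dots+\delta^l-h^l$. Since $B(\delta^1+\dots+\delta^l)=c-y^l$, we have

$$\varepsilon^0=0,\qquad\varepsilon^l=Q(\varepsilon^{l-1}+\delta^l). \tag{3.9}$$

Define the matrix $H$ by $Hc=B\varepsilon^J$. Then

$$M=I-\Phi^J-H. \tag{3.10}$$

By (3.5), the $Z$ part of $Hc$ is zero for every $c$.

**Lemma 5.** *Let $\xi=H^T(\phi,0)$ and $\alpha=J\mu(1-\mu)^{J-1}$. Then $\xi=\alpha\psi+O(1)$.*

**Proof.** By (3.5) and (3.7), $Q^Ta=g$. Each $\varepsilon^l$ is supported on $E$, where $g=(1-\mu)a$. Hence (3.9) gives

$$\langle a,\varepsilon^l\rangle=(1-\mu)\langle a,\varepsilon^{l-1}\rangle+\langle\psi,y^{l-1}-y^l\rangle.$$

Write $\Psi$ for the transpose of $\Phi$. Since $\langle\xi,c\rangle=\langle a,\varepsilon^J\rangle$, we obtain

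$$\xi=W(I-\Psi)\psi,\qquad W=\sum_{l=1}^J(1-\mu)^{J-l}\Psi^{l-1}.$$

We have $\|\mu W\|\le1$, and telescoping gives

$$W(I-\Psi)=\mu W+(1-\mu)^JI-\Psi^J,\qquad\text{so}\qquad\|W(I-\Psi)\|\le3. \tag{3.11}$$

We next correct $\psi$ to an approximate eigenvector of $\Psi$. For this we construct $p=(p_V,p_Z)$ with

$$B^Tp=\chi:=(L^T-I)g,\qquad p=O(1). \tag{3.12}$$

Order the edges as in the column sweep. For $e\ni u$, put

$$\sigma_{u,e}=\tfrac12g_e+\sum_{e'\ni u,\ e'>e}g_{e'}.$$

An edge $e=uv$ in $E$ has $L_{ee}=2$, so $\chi_e=\sigma_{u,e}+\sigma_{v,e}$.

Let $u$ be an interior vertex of the path. The entries of $g$ at $u$ sum to zero, because $\Gamma g=0$. Therefore the values of $\sigma_{u,\cdot}$ at its two path edges differ by a sum of terms $\pm\frac12g_{e'}$, one for each $e'\in Z$ incident with $u$. Over all interior vertices, the absolute values of these differences add up to at most $\|g_Z\|_1$.

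Define $p_V$ by $p_{u_1}=\sigma_{u_1,e_1}$ and $p_{u_{k+1}}=\chi_{e_k}-p_{u_k}$. Then

$$p_{u_{k+1}}-\sigma_{u_{k+1},e_k}=-(p_{u_k}-\sigma_{u_k,e_k}).$$

Induction along the path gives $|p_u|\le\sum_{e\ni u}|g_e|+\|g_Z\|_1$. As $\|\Gamma\|=\sqrt{2n}$, it follows from (3.7) that

$$\|p_V\|\le\sqrt{2n}\,(\|g\|+\|g_Z\|_1)=O(n^{-1/2}).$$

Put $p_Z=(\chi-\Gamma^Tp_V)_Z$. Then $B^Tp=\chi$. Since $\|\chi\|\le(4n+1)\|g\|=O(1)$, we have proved (3.12).

Let $\tilde\psi=\psi+p$, so that $B^T\tilde\psi=L^Tg$. From $I-\Psi=B(L^T)^{-1}B^T$ and (3.7) we get

$$(I-\Psi)\tilde\psi=Bg=\mu(\tilde\psi+\zeta),\qquad\zeta=-p-((1-\mu)\phi,0)=O(1).$$

Because $\Psi$ is a contraction, $\|\Psi^l\tilde\psi-(1-\mu)^l\tilde\psi\|\le\|\zeta\|$ for all $l$. Thus

$$W(I-\Psi)\tilde\psi=\mu W\tilde\psi+\mu W\zeta=\alpha\tilde\psi+O(1).$$

By (3.11), (3.12) and $\alpha\le1$, replacing $\tilde\psi$ with $\psi$ changes each side by $O(1)$. ∎

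**Lemma 6.** *For large $n$ and every $J$ in the range (3.4), there are an inconsistent $n\times n$ problem with positive supplies and demands, and a strictly positive $x^0$, that satisfy the hypothesis of Lemma 4.*

**Proof.** By (3.4) and (3.6), $J\mu\to\infty$ and $J\mu\le\frac12\ln n$. Also $\alpha=(1+o(1))J\mu\exp(-J\mu)$. Hence $\alpha\to0$ and $\alpha\sqrt n\ge(\frac12+o(1))\ln n$. For $K=\alpha\|a_Z\|$ this gives

$$K\to\infty,\qquad K=o(\sqrt n). \tag{3.13}$$

*Choice of the residual.* By Lemma 5, $\|\xi_Z\|=K+O(1)$, while the vertex part of $\xi$ is $O(1)$. After replacing $\phi$ with $-\phi$ if necessary, the positive part of $\xi_Z$ has norm at least $\|\xi_Z\|/\sqrt2$. So there is a unit vector $w\in\mathbb R^Z$, with strictly positive entries, such that $\langle\xi_Z,w\rangle\ge K/2$. Lemma 5 then gives $K/2\le\alpha\|a\|_\infty\|w\|_1+O(1)$. By (3.8), $\|a\|_\infty=O(n^{-1/2})$, and therefore

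$$\|w\|_1=\Omega(n),\qquad\|w\|_1\le n. \tag{3.14}$$

For $0\le t\le1$ put $c_t=(t\phi,w)$. This vector is orthogonal to $(\kappa,0)$, so it lies in $R(B)$, and Lemma 3 gives $\Phi^Jc_t=o(1)$. Since $H^Tc_t=t\xi$, formula (3.10) yields

$$q(c_t)=1+t^2+o(1)-t\langle\xi,c_t\rangle,\qquad K/3\le\langle\xi,c_t\rangle\le2K.$$

This expression is positive at $t=1/(3K)$ and negative at $t=4/K$. Fix a zero $t$ between these values. At this zero,

$$\|M^Tc_t\|\le2\|c_t\|+t\|\xi\|=O(1),\qquad\|Mc_t\|\ge\langle\xi,c_t\rangle-2\|c_t\|\to\infty.$$

Thus $c_t$ satisfies (3.3). So does $\bar c=c_t+\tau(\kappa,0)$ for every real $\tau$.

*Choice of $\tau$.* Put

$$\Lambda_i=\sum_j(B^Tc_t)_{ij}=nt\phi_{S_i}+t\sum_j\phi_{D_j}+\sum_jw_{ij}.$$

By (3.13), $t\sqrt n\to\infty$. Using (3.8) and (3.14), we find for large $n$ that

$$0<\sum_i\Lambda_i=\|w\|_1+O(t\sqrt n)\le2n,$$

$$\sum_i\phi_{S_i}\Lambda_i\ge nt\sum_i\phi_{S_i}^2-\sqrt n\ge nt/3.$$

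Choose $\tau=t\sum_i\phi_{S_i}\Lambda_i\big/\sum_i\Lambda_i$. Then $\tau\ge t^2/6>t\|\phi\|_\infty$. Consequently

$$\bar c_{D_j}>0,\qquad r_i:=-\bar c_{S_i}=\tau-t\phi_{S_i}>0,\qquad\sum_ir_i\Lambda_i=0. \tag{3.15}$$

*Choice of the problem.* Set $\bar x_Z=-w$, and give $\bar x$ large positive entries on $E$. Define

$$d_j=\sum_i\bar x_{ij}+\bar c_{D_j},\qquad s_i=\sum_j\bar x_{ij}-r_i.$$

These numbers are positive, because $E$ meets every vertex. Moreover $\sum d_j-\sum s_i=2n\tau>0$. The point $\bar x$ is regular, its active matrix is $B$, and its residual is $\bar c$. It is therefore a trap.

*Choice of the starting plan.* Let $x^0_{ij}=\bar x_{ij}+\theta r_i$, with $\theta$ so large that $x^0$ is positive and satisfies all demands strictly. At $x^0$ only $n$ orthogonal supply rows are active, and every column of the active matrix is a coordinate vector. Thus KE is exact after one iteration and returns

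$$h^J_{ij}=-(1+n\theta)r_i/n.$$

The search line passes through $\bar x$. The derivative of $f$ along it at $\bar x$ is a multiple of $\sum r_i\Lambda_i$, which is zero by (3.15). The second derivative is positive, because supply rows are active at $\bar x$. Hence $x^1=\bar x$, and all later iterates equal $\bar x$. Every step is regular. ∎

The ranges (3.4) cover all sufficiently large $J$. The remaining values need a second construction.

**Lemma 7.** *For every $J\ge1$ there are an inconsistent problem with one source and positive supply and demands, and a strictly positive $x^0$, that satisfy the hypothesis of Lemma 4. The number of destinations depends only on $J$.*

**Proof.** Take $2m+1$ destinations, numbered in the order of the column sweep, and put $\beta=m/(2m+1)$. Let $d_j=1$ for even $j$ and $d_j=2$ for odd $j$. Let the supply be $s=2m+3-3\beta$, which is less than $\sum d_j=3m+2$.

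Consider the open region where $x_j<0$ for even $j$, $x_j>2$ for odd $j$, and $r:=s-\sum x_j<0$. The active rows there are one supply row, together with the demand and sign rows of the even destinations. For even $j$, let $\sigma_j$ be the sum of the two corresponding entries of $c$.

In a column sweep, each odd column sets the supply coordinate to zero. Hence $\delta^l_j=3^{-l}\sigma_j$ for even $j$, and $\sum_j\delta_j^l$ equals $r$ for $l=1$ and zero afterwards. The matrix $Q$ sets the even entries to zero and multiplies the sum of the odd entries by $\beta$. The recursion (3.9) therefore gives

$$h_j^J=\nu\sigma_j\quad(j\text{ even}),\qquad\sum_jh_j^J=(1-\beta^J)r+\gamma\sum_{j\text{ even}}\sigma_j, \tag{3.16}$$

where

$$\nu=\sum_{l=1}^J3^{-l},\qquad\gamma=\sum_{l=1}^J\beta^{J-l+1}3^{-l}\in[3^{-J-1},\nu].$$

The odd entries of $h^J$ are equal, since $h^J\in R(B^T)$. By transposition, $M^Tc$ has supply entry $(1-\beta^J)r$, and its two entries for an even $j$ are both $\gamma r+\nu\sigma_j$.

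Fix $J$ and let $m\to\infty$, with implied constants depending on $J$. Suppose that all $\sigma_j$ equal a number $\sigma\in[2,4]$ and that $|r|\le3^{J+2}$. Then

$$
\begin{aligned}
q(c)&=m\sigma(\gamma r+\nu\sigma)+O(1),&\quad\|Mc\|&=m\gamma\sigma+O(1),\\
\|M^Tc\|&=O(\sqrt m),&\|h^J\|_\infty&=O(1).
\end{aligned}\tag{3.17}
$$

Start with $x_j^0=2$ for even $j$ and $x_j^0=6$ for odd $j$. Only a supply row is active, so the direction is a multiple of $(1,\dots,1)$. The search line contains the point with entries $-1$ and $3$. There $r=-3\beta$ and $\sigma=3$, so $\sum_j(B^Tc)_j=(2m+1)r+3m=0$. This point is therefore $x^1$.

By (3.1) and (3.17), the next step has

$$\lambda=\frac{\gamma r+3\nu}{3m\gamma^2}+O(m^{-2}).$$

It changes each $x_j$ by $O(1/m)$ and moves $r$ to $-3\nu/\gamma+O(1/m)$. So $x^2$ lies in the same region.

The $\sigma_j$ remain equal to one another. As long as (3.17) applies, (3.2) multiplies $|q|$ by $O(m^{-1/2})$ at each step from $x^1$ on. The values of $|\lambda|$ from $x^2$ on thus sum to $O(m^{-3/2})$. In total these steps change each $x_j$ by $O(m^{-3/2})$ and $r$ by $O(m^{-1/2})$.

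By induction, for large $m$ the orbit stays in a compact part of the region on which (3.17) applies. It converges by regular steps, and its limit satisfies (3.3). ∎

**Proof of Theorem 3.** Choose $n_1$ so that, from $n_1$ on, Lemma 6 holds and the ranges (3.4) for consecutive sizes overlap. Every $J$ between $\pi^{-2}n_1^3\ln n_1$ and $2\pi^{-2}n^3\ln n$ is then covered by Lemma 6 at some size at most $n$. Choose $n_0\ge n_1$ large enough to accommodate the examples of Lemma 7 for the finitely many smaller values of $J$.

In either case, Lemma 4 gives convergence to a non-solution on an open set of triples $(x^0,s,d)$ with positive entries and $\sum s_i<\sum d_j$. Choose a triple in this set with $s$ and $d$ rational. HKE commutes with positive scaling of $(x,b)$, so we may clear denominators. ∎

**Remark 2.** *The experiments of Carp et al. (2016) use a primal-dual system. Suppose that the dual constraints, and the inequality "primal cost $\le$ dual objective", are appended to (1.1). Since $\sum d_j>\sum s_i$, the dual has strictly feasible points with arbitrarily large objective, whatever the costs. From such a dual start, the new rows remain slack along our bounded orbits. The dual variables give null columns, which are skipped, and the orbits are unchanged. The failure in Theorem 3 therefore persists. We do not claim this for the zero dual start used in those experiments, nor do we claim Theorem 2 for the enlarged system.*

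## 4. A numerical example

Take $J=1$, one source with supply $90$, and $81$ destinations, as in Table 1. The total demand is $171$.

Table 1: A trap for HKE with one inner iteration

| Destinations | Number | $d_j$ | $\bar x_j$ | $\partial f/\partial x_j$ | KE direction $h^1_j$ |
|---|---|---|---|---|---|
| $j=2,4,\dots,72$ | 36 | 1 | $-2$ | 13 | $5/3$ |
| all others | 45 | 3 | 4 | 18 | $-26/27$ |

The computation leading to (3.16) applies with $\beta=36/81$, $r=-18$ and $\sigma=5$. The derivative of $f$ in the KE direction is

$$36\cdot13\cdot\tfrac53-45\cdot18\cdot\tfrac{26}{27}=780-780=0.$$

Also $\|M^Tc\|^2=172<4300/9=\|Mc\|^2$. Thus $\bar x$ is a trap, and by Lemma 4 all nearby starting points lead to non-solutions.

The squared residual at $\bar x$ is $792$. The least squares solution is $x_j=d_j-81/82$, with squared residual $81^2/82\approx80.01$.

## 5. Conclusions

For the system (1.1), with its rows swept in the stated order, the worst-case number of KE iterations per step needed for convergence of HKE is $\Theta(n^3\ln n)$. The requirement of a sufficiently large $J$ in the theorem of Carp et al. (2016) therefore cannot be removed, even for transportation matrices and positive starting plans. One KE iteration costs $\Theta(n^2)$ operations on an $n\times n$ problem. A fixed $J$ that is safe for all problems of size at most $n$ thus costs $\Omega(n^5\ln n)$ operations per outer step.

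The lower bound is asymptotic and does not say that failure is typical. We have not determined whether $2/\pi^2$ is the exact leading constant. Lower bounds for other row orders, for relaxed sweeps and for the diagonal weighting solver of Carp et al. (2016) also remain open.
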